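# A Short Proof of the Vertex Theorem for Quadratic Optimisation with Domain Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2021, Galli and Letchford studied a convex set that arises when a quadratic function is minimised over a product of closed subsets of the reals. Their theorem says that a feasible solution gives a vertex of this set exactly when each coordinate is isolated, on at least one side, in its domain. We give a short, self-contained proof for arbitrary closed domains, bounded or not. One calculation yields both directions, together with the dimension of the normal cone at every feasible solution. It also avoids a step of the original proof that fails for some domains.

**Keywords:** mixed-integer nonlinear programming, convex hulls, normal cones

## 1 Introduction

Binary, integer, bounded and semi-continuous variables can all be modelled by confining a variable to a closed subset of the real line. Buchheim and Wiegele [2] therefore considered the problem

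$$\min\left\{x^TQx+c^Tx:\ x_i\in D_i\ (i\in N)\right\},$$

where $N=\{1,\ldots,n\}$ and each *domain* $D_i\subseteq\mathbb{R}$ is closed and non-empty. The objective becomes linear once each product $x_ix_j$ is replaced by a variable $y_{ij}$. With $d=n+\binom{n+1}{2}$, this leads to the sets

$$\begin{aligned}
S_x&=D_1\times\cdots\times D_n,\\
S_{xy}&=\left\{(x,y)\in\mathbb{R}^d:\ x\in S_x,\ y_{ij}=x_ix_j\ (1\le i\le j\le n)\right\},
\end{aligned}$$

and to the closed convex hull $C$ of $S_{xy}$.

Galli and Letchford [8, Theorem 1] determined which points of $S_{xy}$ are vertices of $C$. In this note, we prove their theorem by viewing normal vectors as polynomials and writing down the linear span of the normal cone. Squares supply every quadratic monomial, whatever the domains may be. Only the $n$ linear monomials remain, and each is settled by looking at a single domain.

Section 2 recalls earlier work. Section 3 contains the proof, which uses no result from the literature. Section 4 gives two supplements, and Section 5 concludes.

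We write $e_i$ for the $i$th unit vector and $\|\cdot\|$ for the Euclidean norm. The *normal cone* of $C$ at $p\in C$ is

$$\left\{\alpha\in\mathbb{R}^d:\ \alpha^T(p-w)\ge0\ (w\in C)\right\},$$

and its dimension is that of its linear span. The point $p$ is *extreme* if $p\pm w\in C$ implies $w=0$. As in [8], a *vertex* is an extreme point whose normal cone has dimension $d$.

## 2 Literature Review

We first recall what is known about vertices, and then give the sources of our tools.

### 2.1 Vertices

Burer & Letchford [3, Theorem 1] treated the case $D_i=[0,1]$, in which the vertices correspond to the binary vectors. Galli & Letchford [8] stated the theorem for general domains. For sufficiency, they move the point to the origin by an affine map and count independent tight inequalities. For necessity, they refer to [3]. We return to their argument in Subsection 3.3. We know of no other proof for general domains.

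Laurent & Poljak [9] computed the dimensions of the normal cones of the set of correlation matrices, and de Carli Silva & Tunçel [5] extended this to other semidefinite relaxations. Their formulae contain a binomial coefficient contributed by squares of linear forms, as does ours.

### 2.2 Valid inequalities

It is standard to identify valid inequalities in $(x,y)$-space with quadratic functions that are non-negative on the feasible set; see [1, 11] and, for a recent use, [12]. Squares of affine functions give the *psd* inequalities of Ramana [10]. If $D_i$ has no element strictly between $s$ and $t$, then $(x_i-s)(x_i-t)\ge0$ gives a *gap* inequality; see [2, 7] and [8, Subsection 4.3].

We use these two families, along with the first-order condition for a minimum. The latter is, in substance, the perturbation argument for the box in [3]. Thus the ingredients are known, and our contribution is to combine them into a direct calculation of the span.

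## 3 The Vertices

In this section, we state and prove the theorem.

### 3.1 Preliminaries

**Definition 1** *A point $s\in D_i$ is a "boundary point" of $D_i$ if, for some real $\delta\ne0$, no element of $D_i$ lies strictly between $s$ and $s+\delta$.*

This is equivalent to Definition 2 of [8], where the cases $\delta<0$ and $\delta>0$ are called "low-points" and "high-points". For example, the boundary points of $\{0\}\cup[1,2]$ are $0$, $1$ and $2$. The notion differs from the topological one: the boundary points of the Cantor set are just $0$, $1$ and the ends of the deleted intervals.

### 3.2 The theorem

The last sentence of the following statement is the theorem of Galli and Letchford.

**Theorem 1** *Let $p=(x^*,y^*)\in S_{xy}$, and let $B$ be the set of $i\in N$ for which $x_i^*$ is a boundary point of $D_i$. The normal cone of $C$ at $p$ has dimension $\binom{n+1}{2}+|B|$. Moreover, $p$ is a vertex of $C$ if and only if $B=N$.*

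**Proof.** Let $V$ be the space of polynomials on $\mathbb{R}^n$ of degree at most two that vanish at $x^*$, and let $K$ consist of those that are non-negative on $S_x$. The map

$$\alpha\ \mapsto\ \sum_{i}\alpha_i\,(x_i^*-x_i)+\sum_{i\le j}\alpha_{ij}\,(x_i^*x_j^*-x_ix_j)$$

is a linear bijection from $\mathbb{R}^d$ to $V$. It takes the normal cone onto $K$, since a closed half-space contains $C$ exactly when it contains $S_{xy}$. Put $z=x-x^*$, so that the monomials $z_i$ and $z_iz_j$ $(i\le j)$ form a basis of $V$. Let $L$ be the span of $K$.

(a) *Every $z_iz_j$ lies in $L$.* Indeed, $4z_iz_j=(z_i+z_j)^2-(z_i-z_j)^2$, and both squares lie in $K$.

(b) *If $i\in B$, then $z_i$ lies in $L$.* With $\delta$ as in Definition 1, we have $z_i(z_i-\delta)\in K$. Subtracting this from $z_i^2\in L$ gives $\delta z_i\in L$.

(c) *If $i\notin B$, then the coefficient of $z_i$ is zero in every $q\in K$.* Let $a$ and $b$ be the coefficients of $z_i$ and $z_i^2$ in $q$. There are arbitrarily small $t$ of each sign with $x^*+te_i\in S_x$, and for these $at+bt^2=q(x^*+te_i)\ge0$. Dividing by $|t|$ and letting $t\to0$ from each side gives $\pm a\ge0$.

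Hence the $z_iz_j$, together with the $z_i$ for $i\in B$, form a basis of $L$. This gives the dimension, which equals $d$ exactly when $B=N$. In that case $p$ is also extreme: if $p\pm w\in C$, then $w$ is orthogonal to the whole normal cone, so $w=0$. □

### 3.3 Comparison with the original proof

The proof printed in [8] is brief, but it draws on a lemma about affine maps of $C$ and on a description of the extreme points, and it leaves necessity to an analogy with [3]. The proof above needs none of these. The shift to $x^*$ is only a choice of basis, low-points and high-points are treated together, and there is no system of inequalities to test for independence.

There is also a difference in scope. After moving $x^*$ to the origin and making $0$ a low-point of each domain, the proof in [8] takes $x_i\ge0$ to be valid. This is so only if $x_i^*$ was the least or greatest element of $D_i$.

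**Example 1:** Let $n=1$, $D_1=\{0,1,2\}$ and $x^*=1$. Then $C$ is the triangle with vertices $(0,0)$, $(1,1)$ and $(2,4)$. The shifted domain is $\{-1,0,1\}$, on which non-negativity fails, with or without a reflection. On the other hand, step (b) with $\delta=-1$ and $\delta=1$ yields $y_{11}\ge x_1$ and $y_{11}\ge3x_1-2$. These define the two edges that meet at $(1,1)$. □

When $D_i=\mathbb{Z}$, the same difficulty occurs at every feasible solution. Theorem 1 shows that the statement in [8] is nevertheless correct in full.

## 4 Two Supplements

Neither result in this section is needed for Theorem 1.

### 4.1 There are no other vertices

Theorem 1 concerns points of $S_{xy}$. A standard argument shows that passing to the closed convex hull creates no further vertices. This is the only place where we use the closedness of the domains.

**Proposition 1** *Every vertex of $C$ belongs to $S_{xy}$.*

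**Proof.** The normal cone at a vertex $p$ is convex and has dimension $d$, so it contains a closed ball with some centre $\alpha$ and radius $r>0$. Minimising $\beta^T(p-w)$ over all $\beta$ in this ball gives

$$\alpha^T(p-w)\ge r\|p-w\|\qquad(w\in C).$$

Suppose that $p\notin S_{xy}$. Since $S_{xy}$ is closed, its distance $\rho$ from $p$ is positive. The inequality $\alpha^T(p-w)\ge r\rho$ then holds for all $w\in S_{xy}$, and hence for all $w\in C$. Taking $w=p$ gives a contradiction. □

### 4.2 Side constraints

Step (a) does not use the product structure of $S_x$. We can therefore allow any additional constraints, provided that boundary points are replaced by a suitable notion. Define the *Voronoi cell* of $x^*\in S_x$ to be

$$W=\left\{u\in\mathbb{R}^n:\ \|u-x^*\|\le\|u-x\|\ (x\in S_x)\right\}.$$

The link between such cells and quadratic functions is classical. It underlies both the paraboloid lifting of [6] and the proximal normal inequality of [4, Chapter 1].

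**Proposition 2** *Let $S_x$ be any non-empty subset of $\mathbb{R}^n$, and define $S_{xy}$ and $C$ from it as before. The normal cone of $C$ at $(x^*,y^*)\in S_{xy}$ has dimension $\binom{n+1}{2}+\dim W$. This point is a vertex if and only if $\dim W=n$.*

**Proof.** Define $z$, $K$ and $L$ as in the proof of Theorem 1, and let $U$ be the span of $W-x^*$. Since $x^*\in W$, we have $\dim U=\dim W$. Expanding the squared norms shows that

$$x^*+v\in W\quad\Longleftrightarrow\quad\|z\|^2-2v^Tz\in K.\tag{1}$$

By step (a), $L$ contains all quadratic forms in $z$. By (1), it therefore contains $v^Tz$ for all $v\in U$.

Conversely, let $a^Tz+z^TMz\in K$. Choose $\lambda>0$ such that $z^TMz\le\lambda\|z\|^2$ for all $z$. Then $\|z\|^2+a^Tz/\lambda\in K$, and (1) gives $a\in U$.

Thus $L$ is the direct sum of the quadratic forms and $\{v^Tz:v\in U\}$, which gives the dimension. The statement about vertices follows as in Theorem 1. □

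## 5 Conclusion

The vertex theorem of Galli and Letchford follows from three elementary facts: squares span the quadratic forms, a gap next to $x_i^*$ supplies the $i$th linear term, and the absence of such a gap forces that term to vanish.

Our calculation gives the span of each normal cone, but not its extreme rays. In particular, it does not settle the question, raised in [8], of which psd inequalities are non-dominated. It would be interesting to know whether working with the cone $K$ helps there too.
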